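# SENSITIVITY CONDENSATION IN NON-SYNCHRONIZED HOMOGENIZED TRANSFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the input-output Jacobian of a continuous-depth transformer at initialization, in the phase where its $N$ tokens do not collapse. The MLP kernel is assumed smooth, with positive power-series coefficients. Our main result concerns the limit in which $N$ and the embedding dimension $d$ both diverge, with bounded logit variance and an attention variance at most a small fixed multiple of the MLP variance. For long contexts, the top Lyapunov exponent exceeds the single-token exponent by an explicit amount, and perturbations condense on individual tokens. If the ratio of the two variances is fixed and $N=d^\gamma$, the inverse participation ratio of the token sensitivities tends to $0$ for $\gamma<1$ and to $(\gamma-1)/(2\gamma-1)$ for $\gamma>1$. Here the ratio is averaged over the initialization and over a range of depths much longer than $\log N$. In every fixed dimension $d\ge4$, throughout the non-collapsing phase with nonzero logits, we also prove that the gap between the two exponents stays positive at long context. It does not close as the attention strength tends to zero after $N\to\infty$.

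## 1 INTRODUCTION

In the homogenized description of a deep transformer, tokens move on a sphere under random attention and MLP fields that they all share (Koubbi et al., 2026; Agazzi et al., 2026). Anonymous (2027) showed that an explicit number $\lambda_{\rm MLP}+\lambda_{\rm ATT}$ decides whether nearby tokens collapse. That work also computed the Lyapunov exponents of the Jacobian, but only at configurations where all tokens coincide. The exponents of non-synchronized invariant measures were left as an open problem.

These are the exponents that describe a network whose tokens stay distinct. They are harder to compute, because the invariant measure is not explicit and no symmetry splits the Jacobian into blocks. A natural guess comes from mean-field theory. Each token influences each other token with weight of order $1/N$, so at long context one expects the exponent of a single token moving in the field of the rest.

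We prove that this guess is wrong, and we compute the correction in high dimension. Among many tokens, a few are stretched much faster than the typical one. Attention passes a small part of their perturbation to all the others, and the selection starts again. This raises the growth rate and leaves a finite fraction of the perturbation on a single token.

### 1.1 CONTRIBUTIONS

Let $\lambda(J)$ be the top exponent of the non-synchronized invariant measure, and let $\lambda_{\rm TOK}$ be the single-token exponent. Under the kernel assumption (1), we prove the following.

- **The top exponent** (Theorem 1). Let $N,d\to\infty$ with a fixed expanding MLP kernel and bounded logit variance. Let the value scale satisfy $\sigma_V=N^{\alpha+o(1)}$ with $\alpha<1/2$, and $\sigma_V^2\le s_0d$ for a small constant $s_0$. Then, for an explicit variance $\sigma_*^2$,
$$\lambda(J)=\lambda_{\rm TOK}+\frac{\sigma_*^2}{2(1-\alpha)}+o(1).$$
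- **A condensation transition** (Theorem 1, Corollary 2). In the same limit we determine the mean inverse participation ratio of every power of the token sensitivities. The squared sensitivities condense for $\alpha<1/2$ and do not for $\alpha>1/2$. When $\sigma_V^2/d$ is a small constant, the transition occurs as the context length passes the embedding dimension.
- **A gap in every dimension** (Theorem 4). For fixed $d\ge4$, nonzero logits and $\lambda_{\rm MLP}+\lambda_{\rm ATT}>0$, the difference $\lambda(J)-\lambda_{\rm TOK}$ stays bounded away from zero as $N\to\infty$. This holds even if $\sigma_V$ is polynomially small in $N$. Only $o(N)$ exponents lie a fixed distance above $\lambda_{\rm TOK}$.

### 1.2 Related work

Without attention the model is an isotropic Brownian flow, whose exponents are classical (Le Jan, 1985; Raimond, 1999). Anonymous (2027) added attention on the synchronized set and distinguished quenched from annealed rates there. We use their overlap calculation and their negative-power Lyapunov function. The gradient analyses of Noci et al. (2022) and Cowsik et al. (2024) concern moments over the initialization. Gao et al. (2026) study condensation of attention weights. In our setting each attention weight stays of order $1/N$, and it is the derivative of the network that condenses.

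The mechanism comes from physics. Daido (1984) found that weak coupling changes the exponents of chaotic systems in a singular way. The closest work is that of Takeuchi et al. (2011). From simulations and a model with independent Brownian log-amplitudes, they predicted that the top exponent of a large globally coupled system exceeds the single-unit exponent by half a diffusion coefficient. The case $\alpha=0$ of Theorem 1 proves this prediction for the homogenized transformer. We know of no earlier proof for a nonlinear interacting system. Related condensation occurs in the wealth model of Bouchaud & Mézard (2000), and our limiting participation ratios are those of the random energy model (Derrida, 1997).

Comparing growth rates of different power means is familiar from stochastic portfolio theory (Fernholz, 2002). The main difficulties here are that all tokens share one noise, that their perturbations are vectors which may cancel or add coherently, and that $N$ may be arbitrarily larger than $d$.

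## 2 SETUP AND NOTATION

Let $d\ge4$, $N\ge2$ and $X=(X^1,\dots,X^N)\in(\mathbb S^{d-1})^N$. Put $\rho_{ij}=\langle X^i,X^j\rangle$, $u_{ij}=1-\rho_{ij}$ and $P_x=I_d-xx^\top$. The symbol $\operatorname{av}$ denotes a uniform average over the indicated indices. We assume throughout that the MLP kernel satisfies

$$\kappa(r)=\sum_{n\ge0}k_nr^n,\qquad k_n>0\ \text{ for all }n,\qquad \sum_n n^jk_n<\infty\ \text{ for all }j. \tag{1}$$

By the Hermite expansion of $\kappa$, this holds for a non-affine smooth activation with bounded derivatives, such as GELU, and a nonzero hidden bias variance.

Set $s=\sigma_V^2/d$ and $\beta^2=\sigma_H^2/d$, and let $H\in\mathbb R^{d\times d}$ have independent $\mathcal N(0,\beta^2)$ entries. Thus $\beta^2$ is the variance of a logit, and the two blocks have outputs of comparable size when $s$ is comparable to $\kappa(1)$. Define

$$\omega_k(h)=\frac{e^{\langle h,X^k\rangle}}{\sum_je^{\langle h,X^j\rangle}},\qquad m_X(h)=\sum_k\omega_k(h)X^k,\qquad \mathsf f_X(x)=\Big((\sqrt{k_n}\,x^{\otimes n})_{n\ge0},\ \sqrt s\,m_X(Hx)\Big).$$

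We regard $\mathsf f_X(x)$ as an element of a Hilbert space $\mathcal H$, its last component being a square-integrable function of $H$. Let $W$ be a cylindrical Wiener process on $\mathbb R^d\otimes\mathcal H$. For $\mathsf h,\mathsf h'\in\mathcal H$, the Brownian motions $W_t\mathsf h$ and $W_t\mathsf h'$ have covariance $t\langle\mathsf h,\mathsf h'\rangle I_d$. The model is

$$dX^i=P_{X^i}\,dW\,\mathsf f_X(X^i)-\tfrac{d-1}{2}\,|\mathsf f_X(X^i)|^2X^i\,dt. \tag{2}$$

This is equation 5 of Anonymous (2027), since the driving fields have the same covariance. The inner product $\langle\mathsf f_X(x),\mathsf f_X(x')\rangle$ is a function $K_X(\langle x,x'\rangle)$ of the overlap (Appendix A). Set

$$a=K_X(1),\qquad b=K_X'(1),\qquad \ell(X)=\tfrac12\big[(d-3)b-(d-1)a\big].$$

Then $\ell(X)$ is the logarithmic growth rate of a perturbation of one token when the keys and values are not perturbed. On synchronized configurations it equals $\lambda_{\rm MLP}+\lambda_{\rm ATT}$, where

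$$\lambda_{\rm MLP}=\tfrac12\big[(d-3)\kappa'(1)-(d-1)\kappa(1)\big],\qquad \lambda_{\rm ATT}=-\tfrac12(d-1)s.$$

If this sum is positive, there is a unique invariant probability $\nu$ on configurations of distinct tokens (Lemma 5). With $J_t$ the Jacobian of the flow and $X_0\sim\nu$, define

$$\lambda(J)=\lim_{t\to\infty}\frac1t\log\|J_t\|,\qquad \lambda_{\rm TOK}=\int\ell\,d\nu.$$

The limit exists almost surely and is deterministic, by the multiplicative ergodic theorem.

For a tangent perturbation $w_t=J_tw_0$, we call $|w_t^i|$ the sensitivity of token $i$. For $p>0$, the shares of the tokens and their inverse participation ratio are

$$\pi_i=\frac{|w^i|^p}{\sum_j|w^j|^p},\qquad I_p=\sum_i\pi_i^2.$$

An evenly spread perturbation has $I_p=1/N$, and always $\max_i\pi_i\ge I_p$. Given a depth $T$, we write $\mathbf EF=T^{-1}\int_0^T\mathbb EF(X_t,w_t)\,dt$, and $\mathbf P$ for the corresponding probability.

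## 3 MAIN RESULTS

We begin with a heuristic in the spirit of Takeuchi et al. (2011). Suppose $\kappa'(1)>\kappa(1)+s$. In high dimension, typical overlaps settle at the unique $\rho_*\in(0,1)$ satisfying

$$\kappa(\rho_*)+s\rho_*=a_*\rho_*,\qquad a_*:=\kappa(1)+s\rho_*.$$

Each $\log|w^i|$ then fluctuates with variance $a_*+\kappa'(1)$ per unit depth, of which $a_*\rho_*^2$ is common to all tokens. The remaining variance is

$$\sigma_*^2:=\kappa'(1)+(1-\rho_*^2)\,a_*.$$

If these remaining fluctuations were independent, the best of $N$ tokens would gain $\sigma_*\sqrt{2t\log N}$ over depth $t$. Attention passes a fraction of order $\sigma_V/N$ of its perturbation to every other token. Repeating this cycle gives the excess rate

$$\sup_{t>0}\frac{\sigma_*\sqrt{2t\log N}-\log(N/\sigma_V)}{t}=\frac{\sigma_*^2}{2}\,\frac{\log N}{\log(N/\sigma_V)}.$$

The next theorem shows that this is the correct value for the nonlinear system (2).

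**Theorem 1.** *Fix a kernel satisfying (1) with $\kappa'(1)>\kappa(1)$, and fix $\beta_0>0$. There is $s_0=s_0(\kappa,\beta_0)>0$ with the following property. Consider any sequence of models and depths such that*

$$N,d\to\infty,\qquad \beta\le\beta_0,\qquad 0<s\le s_0,\qquad T/\log N\to\infty.$$

*Suppose that the initial data are independent of the noise and that, for a fixed $C_0$,*

$$\mathbb E\operatorname*{av}_{i\ne j}u_{ij}(X_0)^{-2}\le C_0,\qquad 1\le|w_0^i|\le C_0\ \text{ for all } i. \tag{3}$$

*(i) Suppose $\log\sigma_V/\log N\to\alpha\in(-\infty,1/2)$, and put $p_*=1/(1-\alpha)$. Then*

$$\lambda(J)=\lambda_{\rm TOK}+\frac{p_*}{2}\sigma_*^2+o(1),\qquad \frac1T\,\mathbb E\log\frac{|w_T|}{|w_0|}=\mathbf E\,\ell+\frac{p_*}{2}\sigma_*^2+o(1),$$

*and, for every $p>0$,*

$$\mathbf E\,I_p\longrightarrow\Big(1-\frac{p_*}{p}\Big)_+.$$

*(ii) Suppose $\sigma_V^2/N\to\infty$. Then $\mathbf E\,I_2\to0$.*

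**Corollary 2.** *In the setting of Theorem 1, the following hold.*

*(i) If $\sigma_V>0$ is fixed, then, whatever the relative growth of $N$ and $d$,*

$$\lambda(J)=\lambda_{\rm MLP}+\rho_*\lambda_{\rm ATT}+\tfrac12\big[\kappa'(1)+(1-\rho_*^2)\kappa(1)\big]+o(1),\qquad \mathbf E\,I_2\to\tfrac12.$$

*(ii) If $s\in(0,s_0]$ is fixed and $N=d^{\gamma+o(1)}$, then $\mathbf E\,I_2\to0$ for $0<\gamma<1$. For $\gamma>1$,*

$$\lambda(J)-\lambda_{\rm TOK}\to\frac{\gamma}{2\gamma-1}\,\sigma_*^2,\qquad \mathbf E\,I_2\to\frac{\gamma-1}{2\gamma-1}.$$

*Remark 3.* Independent uniform tokens satisfy the first condition in (3). Keeping $\kappa$ fixed means keeping the preactivation variances fixed as $d$ grows.

*Proof sketch.* All power means of the sensitivities grow at the same rate. For each $p$, Itô's formula writes the excess of this rate over $\ell$ as a sum of two nonnegative terms. The first is an injection term due to attention. The second is $p/2$ times the variance of the stretching noise under the shares $\pi_i$, and it equals $\frac p2\sigma_*^2(1-I_p)+o(1)$.

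For $p>p_*$ the injection term vanishes, so the excess is at most $\frac p2\sigma_*^2$. For $p<p_*$ a token with a positive share would make the injection diverge. Hence $I_p\to0$, and the excess is at least $\frac p2\sigma_*^2$. Letting $p\to p_*$ identifies the excess, and the same identity then gives $I_p$. The details are in Appendices C and D.

The existence of a gap requires neither high dimension nor a small value of $s$.

**Theorem 4.** *Fix $d\ge4$, a kernel satisfying (1), and $\sigma_H>0$. Fix $\bar\sigma>0$ such that $\lambda_{\rm MLP}+\lambda_{\rm ATT}>0$ at $\sigma_V=\bar\sigma$.*

*(i) For every $A>0$ there are $c>0$ and $N_0$ such that $\lambda(J)\ge\lambda_{\rm TOK}+c$ whenever $N\ge N_0$ and $N^{-A}\le\sigma_V\le\bar\sigma$.*

*(ii) For every $\varepsilon>0$ there are $c,C>0$ such that, for $\sigma_V\le\bar\sigma$, at most $CN^{1-c}$ of the $N(d-1)$ Lyapunov exponents of $\nu$ exceed $\lambda_{\rm TOK}+\varepsilon$.*

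The proof is in Appendix B.

## 4 BETWEEN QUENCHED AND ANNEALED EXPONENTS

At $\sigma_V=0$, the top exponent is $\lambda_{\rm MLP}$ for every $N$. Since $\lambda_{\rm TOK}\to\lambda_{\rm MLP}$ as $\sigma_V\to0$, uniformly in $N$, the assumptions of Theorem 4 give

$$\liminf_{\sigma_V\downarrow0}\ \liminf_{N\to\infty}\lambda(J)>\lambda_{\rm MLP}.$$

Weak attention therefore raises the top exponent of a long non-synchronized context. On synchronized configurations attention always lowers it (Anonymous, 2027, Theorem 9).

Without attention, the root mean square of a perturbation over initializations grows at rate $\lambda_{\rm MLP}+\kappa(1)+\kappa'(1)$. Annealing thus adds the full variance of the stretching noise to the quenched exponent. Theorem 1 shows that a single network realizes part of this gain by averaging over its tokens. It recovers a fraction $p_*/2\in(0,1)$ of the token-specific variance $\sigma_*^2$, and exactly half when $\sigma_V$ is fixed.

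There is also a consequence for parameter gradients. Let $\vartheta$ be a scalar parameter of the input block, and suppose that $w_0=\partial_\vartheta X_0$ satisfies (3). A loss summed over positions has derivative $\sum_i\langle g_i,w_t^i\rangle$, where $g_i$ is the output gradient at position $i$. Suppose the $g_i$ are independent, centered and isotropic with equal variances, conditionally on the network. Then position $i$ contributes exactly the share $\pi_i$, with $p=2$, of the variance of this derivative. In Corollary 2(i), the leading position asymptotically supplies at least half of that variance on average, however long the context is.

## 5 CONCLUSION

The Jacobian of a non-synchronized homogenized transformer does not grow at the rate suggested by its mean-field limit. We proved a gap in every dimension $d\ge4$. In the high-dimensional regime of Theorem 1, we computed the gap and located the condensation transition that accompanies it.

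**Limitations and future work.** The exact formulas require $s\le s_0$, and we do not identify the largest admissible $s_0$. We do not treat the boundary case $\sigma_V^2\asymp N$. Our participation ratios agree with those of independent Pareto variables of tail index $p_*$, but we do not prove convergence of the ranked sensitivities. The condensation results concern perturbations propagated forward, and their analogue for gradients with respect to input tokens is open. All statements concern the continuous-depth model at initialization.

## A THE ACTION OF THE GENERATOR ON THE SENSITIVITIES

For a function $F$ of $(X,w)$, write $dF=\mathcal LF\,dt+\langle\mathsf DF,dW\rangle$. By localization, nonnegative functions $F,F_1,F_2$ satisfy

$$\mathcal LF\le-F_1+F_2\quad\Longrightarrow\quad\mathbf EF_1\le\mathbf EF_2+T^{-1}\mathbb EF(X_0,w_0). \tag{4}$$

Except in Lemma 5, constants in this appendix are independent of $N$ and $d$, and uniform for bounded $s$ and $\beta$.

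### A.1 Kernels and overlaps

Let $h\sim\mathcal N(0,\beta^2I_d)$. For functions $F,F'$ of $h$ with Hermite components $F_n,F_n'$, Mehler's formula gives

$$\mathbb E\langle F(Hx),F'(Hx')\rangle=\sum_n\mathbb E\langle F_n,F_n'\rangle\,\langle x,x'\rangle^n. \tag{5}$$

Thus $\langle\mathsf f_X(x),\mathsf f_{X'}(x')\rangle$ is a function $K_{X,X'}(\langle x,x'\rangle)$. The series $K_X-\kappa$ has nonnegative coefficients, and its $k$th derivative at $1$ is $s\beta^{2k}\mathbb E|\nabla^km_X(h)|^2$. The tensor $\nabla^km_X$ is a cumulant of a probability measure on the unit sphere. It is therefore a universal combination of tensor products of moments, each of norm at most one. Hence

$$\|K_X-\kappa\|_{C^k[-1,1]}\le C_ks. \tag{6}$$

Jensen's inequality gives

$$N\omega_k(h)\le e^{\langle h,X^k-\operatorname{av}_jX^j\rangle},\qquad \mathbb E[N\omega_k(h)]\ge e^{-2\beta^2}. \tag{7}$$

In particular, every moment of $N\omega_k$ is bounded.

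Let $X,X'$ solve (2) with the same noise, and put $\rho=\langle X^i,X'^j\rangle$. Itô's formula, with $\operatorname{Tr}(P_xP_{x'})=d-2+\langle x,x'\rangle^2$, gives

$$\mathcal Lg(\rho)=\mathcal A\big[K_{X,X'},\tfrac12(a(X)+a(X'))\big]g(\rho), \tag{8}$$

where

$$\mathcal A[K,a]g(r):=\big[(d-2+r^2)K(r)-(d-1)ar\big]g'(r)+(1-r^2)\big(a-rK(r)\big)g''(r).$$

Within one configuration, $|\mathsf D\rho_{ij}|^2=2(1-\rho_{ij}^2)(a-\rho_{ij}K_X(\rho_{ij}))\le Cu_{ij}^2$.

**Lemma 5.** *Suppose $\lambda_{\rm MLP}+\lambda_{\rm ATT}>0$. There are $\tau,c,C>0$, independent of $N$ and valid also for all smaller $\sigma_V$, such that $\mathcal Lu_{ij}^{-\tau}\le-cu_{ij}^{-\tau}+C$. Distinct tokens never collide, and the set of configurations of distinct tokens carries a unique invariant probability $\nu$. Moreover $\int u_{ij}^{-\tau}d\nu\le C$.*

*Proof.* Write $u=u_{ij}$ and $\rho=\rho_{ij}$. By (8),

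$$\mathcal L\log u=(d-3+u)\frac{a-K_X(\rho)}{u}-(d-1)a\ \ge\ 2(\lambda_{\rm MLP}+\lambda_{\rm ATT})-Cu,$$

because $a-K_X(\rho)\ge\kappa(1)-\kappa(\rho)$ and $a\le\kappa(1)+s$. Since $\mathsf D\log u$ is bounded, the drift inequality follows for small $\tau$.

Thus $\sum_{i\ne j}u_{ij}^{-\tau}$ is a proper Foster–Lyapunov function on the connected manifold of distinct configurations. The diffusion is elliptic there, because (1) and polynomial interpolation make the matrix $(\kappa(\rho_{ij}))$ positive definite. An elliptic diffusion with such a function does not explode and has a unique invariant probability, with the stated moment bound (Khasminskii, 2012, Chapters 3–4). □

### A.2 The linearized equation

Put $\mathsf f_i=\mathsf f_X(X^i)$. Its derivative along $w$ is $\mathsf d_i+\mathsf r(X^i)$. Here $\mathsf d_i=\partial_x\mathsf f_X(X^i)w^i$ comes from the token itself. The term $\mathsf r(x)=(0,\sqrt s\,\dot m(Hx))$ comes from the keys and values, with

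$$\dot m(h)=\sum_k\omega_k(h)\big[w^k+\langle h,w^k\rangle(X^k-m_X(h))\big]. \tag{9}$$

The norm $\eta:=|\mathsf r(x)|$ does not depend on $x$. Let $S_p=(\operatorname{av}_i|w^i|^p)^{1/p}$. By (7),

$$\eta\le C\sqrt s\,S_1. \tag{10}$$

Define

$$e_i=\frac{w^i}{|w^i|},\qquad q_i=\frac{\eta^2}{|w^i|^2},\qquad \mathsf g_i=\frac{\mathsf d_i+\mathsf r(X^i)}{|w^i|},\qquad M_i=e_i\otimes\mathsf g_i-X^i\otimes\mathsf f_i.$$

**Lemma 6.** *If $w_0^i\ne0$, then $w_t^i\ne0$ for all $t$. We have $|\mathsf g_i|^2=b+q_i$, $|M_i|^2=a+b+q_i$, and*

$$d\log|w^i|=\Big(\ell+\frac{d-3}{2}q_i\Big)dt+\langle M_i,dW\rangle, \tag{11}$$

$$de_i=dU_i-\tfrac12\big(a+(d-2)|\mathsf g_i|^2\big)e_i\,dt-(d-2)\langle\mathsf f_i,\mathsf g_i\rangle X^i\,dt, \tag{12}$$

*where $dU_i=(P_{X^i}-e_ie_i^\top)\,dW\mathsf g_i-X^i\langle e_i,dW\mathsf f_i\rangle$.*

*Proof.* By (5), $\langle\mathsf r(X^i),\mathsf f_X(x)\rangle$ is a function of $\langle X^i,x\rangle$. Differentiating at $x=X^i$ along $w^i\perp X^i$ gives $\mathsf d_i\perp\mathsf r(X^i)$. Differentiating $K_X$ in the same way gives $\mathsf d_i\perp\mathsf f_i$ and $|\mathsf d_i|^2=b|w^i|^2$. This proves the norm identities.

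The linearization of (2) is

$$\frac{dw^i}{|w^i|}=e_i\langle M_i,dW\rangle+dU_i-\frac{d-1}{2}\big(ae_i+2\langle\mathsf f_i,\mathsf g_i\rangle X^i\big)dt.$$

The increment $dU_i$ is orthogonal to $e_i$ and has total quadratic variation $(a+(d-2)|\mathsf g_i|^2)\,dt$. Its covariation with $\langle M_i,dW\rangle$ is $-\langle\mathsf f_i,\mathsf g_i\rangle X^i\,dt$. Itô's formula now gives (11) and (12). Since $d\ge4$, (11) implies $\mathcal L|w^i|^{-1}\le Cd\,|w^i|^{-1}$, so $w^i$ cannot reach zero. □

Write $\langle F\rangle_p=\sum_i\pi_iF_i$ and $\bar q=\operatorname{av}_iq_i$. Since $q_i$ decreases with $|w^i|$, the average $\langle q\rangle_p$ is nonincreasing in $p$. Together with the power mean inequality and (10), this gives

$$\langle q\rangle_p\le\bar q,\qquad \eta^2/S_p^2\le\bar q,\qquad \langle q\rangle_2=\eta^2/S_2^2\le Cs. \tag{13}$$

**Lemma 7.** *Assume $1\le|w_0^i|\le C_0$, and set*

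$$V_p=\tfrac12\sum_{i,j}\pi_i\pi_j|M_i-M_j|^2,\qquad G_p=\frac{d-3}{2}\langle q\rangle_p+\frac p2V_p,\qquad G=\frac1T\mathbb E\log\frac{|w_T|}{|w_0|}-\mathbf E\ell.$$

*Then $\mathcal L\log S_p=\ell+G_p$ and $\mathsf D\log S_p=\langle M\rangle_p$. Moreover,*

$$\mathbf EG_p=G+O_p\Big(\frac{\log N}{T}\Big),\qquad \frac{d-3}{2}\,\mathbf E\bar q\le G+\frac{\log C_0}{T}. \tag{14}$$

*Proof.* The first two identities are Itô's formula applied to (11). The linearized equation has bounded coefficients, so $\mathbb E\sup_{t\le T}|w_t|<\infty$. Stopping (11) then gives $\mathbb E\int_0^Tq_i\,dt<\infty$, and all the martingales involved are square integrable. Take expectations, and use $|\log S_p-\log S_2|\le|1/p-1/2|\log N$ and $\operatorname{av}_i\log|w^i|\le\log S_2$. □

We call the initial data *stationary* if $X_0\sim\nu$ and the $w_0^i$ are conditionally independent uniform unit tangent vectors. Such a $w_0$ almost surely avoids any given proper subspace, and $\log|w_t|$ has bounded Itô coefficients. The multiplicative ergodic theorem therefore gives

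$$G\longrightarrow\lambda(J)-\lambda_{\rm TOK}\quad\text{as }T\to\infty,\ \text{ for stationary data}. \tag{15}$$

We will average functions of pairs of tokens against their shares. The drift $q_i$ is singular, so we dominate the shares by regularized weights.

**Lemma 8.** *Let $z_i=(1+|w^i|^2/S_p^2)^{p/2}$. Then $z_i\ge\max(1,N\pi_i)$, $\operatorname{av}_iz_i\le C$ and $\operatorname{av}_iz_iq_i\le C\bar q$. Moreover,*

$$\mathcal Lz_i\le Cp(1+d\bar q)z_i,\qquad |\mathsf Dz_i|\le Cp\sqrt{1+\bar q}\;z_i. \tag{16}$$

*The constants are uniform for bounded $p$. For $1\le p\le2$, we also have*

$$|\langle M\rangle_p|\le C,\qquad \mathcal Lz_i\le C(1+ds)z_i,\qquad |\mathsf Dz_i|\le Cz_i. \tag{17}$$

*Proof.* The bounds on averages follow from $z_i\le C(1+N\pi_i)$ and (13). The process $Y=\log(|w^i|/S_p)$ has drift at most $\frac{d-3}{2}q_i$, and $\mathsf DY=M_i-\langle M\rangle_p$. For $\phi(Y)=(1+e^{2Y})^{p/2}$ and $t_i=e^{2Y}/(1+e^{2Y})$, we have

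$$\phi'=pt_i\phi,\qquad 0\le\phi''\le p(p+2)t_i\phi,\qquad t_iq_i\le\eta^2/S_p^2.$$

Now (16) follows from (13) and $|\langle M\rangle_p|^2\le C+\bar q$. For $p\ge1$, Jensen's inequality and (10) give $\langle\sqrt q\rangle_p\le\eta/S_p\le C\sqrt s$, which yields (17). □

## B PROOFS IN FIXED DIMENSION

Constants here may depend on $d,\kappa,\sigma_H,\bar\sigma$, but not on $N$ or on $\sigma_V\le\bar\sigma$. We first show that an isolated large perturbation cannot be cancelled by the others.

**Lemma 9.** *For every $r>0$ there is $c>0$ with the following property. Suppose that*

$$|w^1|=1,\qquad \sum_j|w^j|\le4,\qquad \sum_{j\ne1:\,|X^j-X^1|<r}|w^j|\le\tfrac12.$$

*Then $\eta\ge c\sqrt s/N$.*

*Proof.* Suppose instead that $N^2\mathbb E|\dot m(h)|^2\to0$ along a sequence of such data. By rotation invariance, we may keep $X^1$ and $w^1$ fixed. Along a subsequence, $\operatorname{av}_j\delta_{X^j}$ and $\sum_jw^j\delta_{X^j}$ converge weakly to a probability $\mu$ and a vector measure $\mathbf w$. By (9), $N\dot m(h)$ converges pointwise to

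$$\nabla_h\ \frac{\int e^{\langle h,x\rangle}\langle h,\mathbf w(dx)\rangle}{\int e^{\langle h,x\rangle}\mu(dx)}.$$

Since $\beta>0$, Fatou's lemma shows that this gradient vanishes identically. The ratio vanishes at $h=0$, hence everywhere. Thus $\int\langle\nabla\varphi,d\mathbf w\rangle=0$ for exponentials $\varphi$, then for polynomials, and then for all $C^1$ functions.

Choose $\varphi$ supported in the open ball of radius $r$ about $X^1$, with $\nabla\varphi(X^1)=w^1$ and $|\nabla\varphi|\le3/2$. Along the sequence, $\sum_j\langle\nabla\varphi(X^j),w^j\rangle\ge1/4$. This is a contradiction. □

*Proof of Theorem 4(i).* Use stationary data, with $T$ chosen large after all other parameters. By (13) and (14), $G\le C$ and $\mathbf E\bar q\le C$. For $p\le1$, put

$$\mathcal E=\operatorname*{av}_{i\ne j}z_iz_j(2/u_{ij})^\tau\ge1.$$

Lemmas 5 and 8 give, with constants independent of $p$,

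$$\mathcal L\log\mathcal E\le\mathcal L\mathcal E/\mathcal E\le-c+C/\mathcal E+Cp(1+\bar q).$$

Fix $p<1/(1+A)$ so small that the last term has mean at most $c/2$. By (4), $\mathbf E[1/\mathcal E]$ is bounded below. Hence $\mathbf P(\mathcal E\le L)\ge c_1$ for fixed $L,c_1>0$. Choose $r$ with $Lr^{2\tau}\le1/32$. On $\{\mathcal E\le L\}$,

$$\sum_{i\ne j:\,|X^i-X^j|<r}\pi_i\pi_j\le\tfrac1{32}. \tag{18}$$

Suppose in addition that the largest share, say $\pi_1$, exceeds $1/4$, and normalize $|w^1|=1$. Then $|w^j|\le|w^j|^p=\pi_j/\pi_1$, so (18) verifies the hypotheses of Lemma 9. Since $S_p^p\le4/N$, we obtain

$$\bar q\ge\eta^2/S_p^2\ge c\,\sigma_V^2N^{2/p-2}.$$

This diverges uniformly for $\sigma_V\ge N^{-A}$. As $\mathbf E\bar q\le C$, the probability of this case tends to zero.

For large $N$, with probability at least $c_1/2$ we therefore have both (18) and $I_p\le1/4$. Pairs at distance at least $r$ then have $\pi\otimes\pi$-mass at least $1/2$. The component of $M_i$ along the constant MLP feature is $-\sqrt{k_0}X^i$, so $G_p\ge pk_0r^2/8$ on this event. Since $G_p\ge0$ everywhere, (14) and (15) finish the proof. □

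*Proof of Theorem 4(ii).* Let $D_t=\bigoplus_iD_t^i$ solve the linearized equation with $\mathsf r$ removed. For a unit vector $w_0$ supported on one token, put $v=D_tw_0$ and $\Delta=(J_t-D_t)w_0$. By (10), the additional coefficients in the equation for $\Delta$ have total squared norm at most

$$CN\eta^2\le C\big(|v|^2/N+|\Delta|^2\big).$$

Grönwall's inequality gives $\mathbb E|\Delta|^2\le Ce^{Ct}/N$. Summing over a basis yields $\mathbb E\|J_t-D_t\|_F^2\le Ce^{Ct}$.

Let $X_0\sim\nu$ and $x_t=\int_0^t\ell(X_{t'})\,dt'+\varepsilon t/2\ge0$. Apply (11) with $q_i=0$ to a basis of one tangent space. Since the quadratic variation is at most $Ct$, we get $\mathbb E(\log\|D_t^i\|-x_t)_+\le Ce^{-ct}$.

Let $n$ be the number of exponents above $\lambda_{\rm TOK}+\varepsilon$, and let $\varsigma_j$ denote singular values. Subadditivity gives

$$nt(\lambda_{\rm TOK}+\varepsilon)\le\mathbb E\log\|\wedge^nJ_t\|\le n\,\mathbb Ex_t+\mathbb E\sum_j\log^+\big(e^{-x_t}\varsigma_j(J_t)\big).$$

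The function $\log^+$ is 1-Lipschitz, and Mirsky's inequality gives $\sum_j|\varsigma_j(J_t)-\varsigma_j(D_t)|\le\sqrt{Nd}\,\|J_t-D_t\|_F$. Hence

$$n\varepsilon t/2\le CNe^{-ct}+C\sqrt N\,e^{Ct}.$$

Take $t$ to be a small multiple of $\log N$. □

## C ESTIMATES IN HIGH DIMENSION

We now work in the setting of Theorem 1, with $N,d,T$ large. Constants may depend on $\kappa,\beta_0,C_0$ and $p$. We start with $s_0<\kappa'(1)-\kappa(1)$ and decrease it finitely many times, in terms of $\kappa$ and $\beta_0$ only.

### C.1 Overlaps

The function $\chi(r)=(\kappa(1)-\kappa(r))/(1-r)$ has positive power-series coefficients. It satisfies $\chi(0)<\kappa(1)$, $\chi(1)=\kappa'(1)$, and $\chi\le\chi(0)$ on $[-1,0]$. The equation for $\rho_*$ reads $\chi(\rho_*)=\kappa(1)+s\rho_*$. By convexity it has a unique root in $(0,1)$, which stays in a compact subinterval for $s\le s_0$. Uniformly in $s$,

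$$\frac{\chi(r)-\chi(\rho_*)}{r-\rho_*}\ge c\ \text{ on }[-1,1],\qquad \kappa'(\rho_*)+c\le a_*\le\kappa'(1)-c. \tag{19}$$

Define

$$\psi_{ij}=\frac{(\rho_{ij}-\rho_*)^2}{u_{ij}},\qquad \bar\psi=\operatorname*{av}_{i\ne j}\psi_{ij},\qquad \epsilon=\operatorname*{av}_{i,j}|\rho_{ij}-\rho_*|,\qquad \delta=\frac1d+\frac{s}{N^2}.$$

Then $\epsilon^2\le C(\bar\psi+N^{-2})$ and $1/u_{ij}\le C(1+\psi_{ij})$. We also have

$$\|K_X-\kappa-s\rho_*\|_\infty+|b-\kappa'(1)|\le Cs\epsilon. \tag{20}$$

Indeed, $\langle m_X(h),m_X(h')\rangle-\rho_*=\sum_{k,l}\omega_k(h)\omega_l(h')(\rho_{kl}-\rho_*)$. Since centering in both indices is a contraction in $L^2(\omega\otimes\omega)$,

$$|\nabla m_X|^2=\sum_{k,l}\omega_k\omega_l\langle X^k-m_X,X^l-m_X\rangle^2\le\sum_{k,l}\omega_k\omega_l(\rho_{kl}-\rho_*)^2.$$

Taking expectations with (7) proves (20).

**Lemma 10.** *For $i\ne j$,*

$$\mathcal L\psi_{ij}\le-cd\,\psi_{ij}+Cd(\delta+s\bar\psi),\qquad |\mathsf D\psi_{ij}|^2\le C\psi_{ij}(1+\psi_{ij}). \tag{21}$$

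*Consequently $\mathbf E\bar\psi\le C\delta$, and for $1\le p\le2$,*

$$\mathbf E\operatorname*{av}_{i\ne j}z_iz_j\psi_{ij}^2\le C\Big(\delta^2+\frac1{dT}\Big). \tag{22}$$

*Stationary data satisfy (3) with a fixed $C_0$.*

*Proof.* Drop the indices. By (20), $K_X-\kappa$ is $Cs\epsilon$-Lipschitz and within $Cs\epsilon$ of $s\rho_*$. Thus (8) gives

$$\mathcal L\rho=d\big(K_X(\rho)-a\rho\big)+O(u)=-du\big(\chi(\rho)-\chi(\rho_*)\big)+O\big((1+ds\epsilon)u\big).$$

As a function of $\rho$, we have $\psi'=(\rho-\rho_*)(2-\rho-\rho_*)/u^2$ and $|\psi''|\le C/u^3$. Using (19) and $|\mathsf D\rho|\le Cu$, we get the second bound in (21), and

$$\mathcal L\psi\le-cd\psi+\frac{C+Cds\,\epsilon|\rho-\rho_*|}{u}\le-cd\psi+C(1+\psi)+Cds(\psi+\epsilon^2).$$

For small $s_0$ and large $d$, this is the first bound in (21). Averaging it over pairs and applying (4) bounds $\mathbf E\bar\psi$.

Let $F=\operatorname{av}_{i\ne j}z_iz_j\psi_{ij}^2\ge\bar\psi^2$. By (17), (21) and Young's inequality,

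$$\mathcal L(z_iz_j\psi_{ij}^2)\le z_iz_j\big[-cd\,\psi_{ij}^2+Cd(\delta^2+s^2\bar\psi^2)\big].$$

Hence $\mathcal LF\le-cdF+Cd\delta^2$, and (4) gives (22). The same inequality holds with all weights replaced by one. It bounds $\int\operatorname{av}_{i\ne j}\psi_{ij}^2\,d\nu$, which proves the last assertion. □

### C.2 The injection term

The bound (10) allows the perturbations of all tokens to add coherently. The next lemma shows that on average they do not.

**Lemma 11.** *For $0<p\le2$,*

$$d\,\mathbf E\frac{\eta^2}{S_p^2}\le C\Big(\sigma_V^2N^{2/p-2}+\frac1d+\frac1T\Big).$$

*Proof.* For $p<1$, use (10) and $S_1\le N^{1/p-1}S_p$. From now on let $1\le p\le2$ and $S=S_p$. For a smooth $f$ on $[-1,1]$, set

$$Q[f]=\operatorname*{av}_{i,j}\big[f'(\rho_{ij})\langle w^i,w^j\rangle+f''(\rho_{ij})\langle w^i,X^j\rangle\langle X^i,w^j\rangle\big],\qquad L[f]=\operatorname*{av}_{i,j}f'(\rho_{ij})\langle X^i,w^j\rangle.$$

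Thus $Q[f]$ is the mixed derivative of $\operatorname{av}_{i,j}f(\langle X^i,X'^j\rangle)$ along $w$ in both configurations, at $X'=X$. Let $B_n=\operatorname{av}_i(X^i)^{\otimes n}$, with derivative $\dot B_n$ along $w$. Then $Q[r^n]=|\dot B_n|^2$ and $L[r^n]=\langle B_n,\dot B_n\rangle$. In particular, $Q$ is nonnegative on series with nonnegative coefficients. Put $g_*(r)=(1+r)e^{3\beta_0^2r}$ and $Q_*=Q[g_*]$.

*Step 1: $\eta^2\le CsQ_*$.* Let $Z(h)=\operatorname{av}_ie^{\langle h,X^i\rangle}$, and let $Y(h)$ be the derivative of $(Z,\nabla Z)$ along $w$. Since $m_X=\nabla Z/Z$, we have $|\dot m|\le2|Y|/Z$. Jensen's inequality gives $\mathbb EZ^{-4}\le C$. The $n$th Hermite component of $Y$ satisfies

$$\|Y_n\|_2^2=e^{\beta^2}\frac{\beta^{2n}}{n!}\,Q[(1+r)r^n].$$

Gaussian hypercontractivity (Nelson, 1973) gives $\|Y\|_4^2\le\sum_n3^n\|Y_n\|_2^2\le CQ_*$. It applies to vector-valued functions because the Ornstein–Uhlenbeck semigroup is Markov. The Cauchy–Schwarz inequality proves the claim.

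*Step 2: reduction to Taylor coefficients.* Let

$$\mathcal R=\operatorname*{av}_{i,j}(S+|w^i|)(S+|w^j|)(\rho_{ij}-\rho_*)^4,\qquad |f|_*=\max_{k\le5}|f^{(k)}(\rho_*)|.$$

Split $f$ into its Taylor polynomial of degree five at $\rho_*$ and a remainder. The first two derivatives of the remainder are at most $C\|f\|_{C^6}(r-\rho_*)^4$. Since $|B_n|\le1$ and $Q[r^n]\le C_nQ_*$,

$$|Q[f]|\le C_1|f|_*Q_*+C\|f\|_{C^6}\mathcal R,\qquad L[f]^2\le C\|f\|_{C^6}^2(Q_*+\mathcal R). \tag{23}$$

The terms $i=j$ contribute at most $CN^{2/p-2}S^2$ to $\mathcal R$. For the other terms, use $S+|w^i|\le CSz_i$ and (22). This gives

$$\mathbf E\frac{\mathcal R}{S^2}\le C\Big(N^{2/p-2}+\frac1{d^2}+\frac1{dT}\Big). \tag{24}$$

*Step 3: a test polynomial.* Put $v(r)=\kappa(r)-\kappa(1)r$ and $\mu=\kappa'(1)-\kappa(1)>0$. Let $\phi_t$ solve $\partial_t\phi_t=v(\phi_t)$ with $\phi_0(r)=r$. This is the generating function of a branching process with rate $\kappa(1)$ and offspring law $k_n/\kappa(1)$. Hence

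$$\tilde g=\int_0^\infty e^{-\mu t}\,g_*\circ\phi_t\,dt$$

has nonnegative summable coefficients. Since $\partial_t\phi_t=v\phi_t'$, it solves $\mu\tilde g-v\tilde g'=g_*$ on $(-1,1)$.

The truncations of this series converge locally uniformly with all derivatives. Fix a truncation $g$ such that $C_1|vg'-\mu g+g_*|_*\le1/2$ for all $s\le s_0$. Then $0\le Q[g]\le CQ_*$, and (23) gives

$$Q[vg']\le\mu Q[g]-\tfrac12Q_*+C\mathcal R. \tag{25}$$

*Step 4: the drift.* Using (5), define kernels by

$$K_1(\langle x,x'\rangle)=\langle\mathsf r(x),\mathsf f_X(x')\rangle,\qquad K_2(\langle x,x'\rangle)=\langle\mathsf r(x),\mathsf r(x')\rangle.$$

Then $|K_2|\le\eta^2$. Applying Cauchy–Schwarz to the coefficients and using (6) gives $\|K_1\|_{C^6}\le C\sqrt s\,\eta$. Average (8) over $i,j$ and differentiate along $w$ in both configurations. Since $\mathcal A[K,a]$ is linear in $(K,a)$,

$$\mathcal LQ[g]=Q\big[\mathcal A[K_X,a]g\big]+2L\big[\mathcal A[K_1,K_1(1)]g\big]+\operatorname*{av}_{i,j}\mathcal A[K_2,0]g(\rho_{ij}).$$

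By Steps 1 and 2, the last two terms are at most $Cds(Q_*+\mathcal R)$. By (6), $\|\mathcal A[K_X,a]g-d\,vg'\|_{C^6}\le C(1+ds)$ and $2\ell=d\mu+O(1+ds)$. For small $s_0$ and large $d$, (23) and (25) therefore give

$$\mathcal LQ[g]\le2\ell\,Q[g]-\tfrac d3Q_*+Cd\,\mathcal R.$$

A unit vector of $\mathbb R^d\otimes\mathcal H$, inserted in place of $dW$, changes $X^i$ by $O(1)$ and $w^i$ by $O(|w^i|+\eta)$. For fixed $n$ it thus changes $\dot B_n$ by $O(S)$, so $|\mathsf DQ[g]|\le CS\sqrt{Q_*}$. By Lemma 7,

$$S^2\,\mathcal L\frac{Q[g]}{S^2}=\mathcal LQ[g]-2\big(\ell+G_p-|\langle M\rangle_p|^2\big)Q[g]-2\big\langle\mathsf DQ[g],\langle M\rangle_p\big\rangle.$$

Using $G_pQ[g]\ge0$, (17) and Young's inequality, we obtain

$$\mathcal L\frac{Q[g]}{S^2}\le-\frac d4\,\frac{Q_*}{S^2}+Cd\,\frac{\mathcal R}{S^2}+\frac Cd.$$

Since $0\le Q[g]/S^2\le C$, (4) bounds $\mathbf E[Q_*/S^2]$ by a constant times the right side of (24). Step 1 and $ds=\sigma_V^2\le s_0d$ finish the proof. □

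Since $V_2\le C$, Lemma 11 with $p=2$ and (14) give

$$G+d\,\mathbf E\bar q\le C(1+\sigma_V^2/N). \tag{26}$$

### C.3 Decorrelation of the sensitive tokens

For $i\ne j$, put $\xi_{ij}=\langle e_i,X^j\rangle$ and $\zeta_{ij}=\langle e_i,e_j\rangle$. For constants $C_2,C_3\ge1$ chosen below, define

$$\Psi_{ij}=\zeta_{ij}^2+C_2(\xi_{ij}^2+\xi_{ji}^2)+C_3\psi_{ij},\qquad \mathcal D=\operatorname*{av}_{i\ne j}z_iz_j\Psi_{ij},\qquad R=d(\delta+\bar\psi+\bar q)\ge1.$$

**Lemma 12.** *For every $p>0$,*

$$\mathbf E\min(1,\mathcal D)\le\frac Cd\,\mathbf ER,\qquad \big|V_p-\sigma_*^2(1-I_p)\big|\le C\big(\min(1,\sqrt{\mathcal D})+\epsilon+\bar q\big). \tag{27}$$

*For $p=2$, we also have $\mathcal L\mathcal D\le-cd\,\mathcal D+CR$ and $|\mathsf D\mathcal D|\le C(\mathcal D+R)$.*

*Proof.* Fix a pair, and write $\rho=\rho_{ij}$ and $q=q_i+q_j$. Differentiating $K_X$ gives

$$\langle\mathsf g_i,\mathsf f_j\rangle=K_X'(\rho)\xi_{ij}+O(\sqrt q),\qquad \langle\mathsf g_i,\mathsf g_j\rangle=K_X'(\rho)\zeta_{ij}+K_X''(\rho)\xi_{ij}\xi_{ji}+O(\sqrt q+q),$$

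and $\langle\mathsf f_i,\mathsf g_i\rangle=O(\sqrt q)$. In the covariations of (2) and (12), a product of two of the projections has trace $d+O(1)$, and the rank-one terms have trace $O(1)$. Therefore

$$d^{-1}\mathcal L\xi_{ij}=\Big(K_X'(\rho)-\frac{a+b}{2}\Big)\xi_{ij}+O(d^{-1}+\sqrt q+q),$$

$$d^{-1}\mathcal L\zeta_{ij}=\big(K_X'(\rho)-b\big)\zeta_{ij}+K_X''(\rho)\xi_{ij}\xi_{ji}+O(d^{-1}+\sqrt q+q),$$

and $|\mathsf D\xi_{ij}|^2+|\mathsf D\zeta_{ij}|^2\le C(1+q)$. By (6) and (19), both leading coefficients are at most $-c+C|\rho-\rho_*|$ for small $s_0$. Young's inequality gives

$$d^{-1}\mathcal L\xi_{ij}^2\le-c\xi_{ij}^2+C(\psi_{ij}+d^{-1}+q),\qquad d^{-1}\mathcal L\zeta_{ij}^2\le-c\zeta_{ij}^2+C(\xi_{ij}^2+\psi_{ij}+d^{-1}+q).$$

Choose $C_2$ large, and then $C_3$ large. With (21),

$$\mathcal L\Psi_{ij}\le-cd\,\Psi_{ij}+Cd(\delta+\bar\psi+q),\qquad |\mathsf D\Psi_{ij}|\le C(1+\Psi_{ij}+\sqrt q).$$

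The product rule and Lemma 8 now give $\mathcal L\mathcal D\le-cd\,\mathcal D+CR(1+\mathcal D)$. Applying (4) to $\log(1+\mathcal D)$ proves the first bound in (27). For $p=2$, use (17) in place of (16) and absorb the term $C(1+ds)\mathcal D$. This proves the last assertion.

Finally, (20) and the definition of $M_i$ give

$$|M_i|^2=a_*+\kappa'(1)+O(\epsilon+q_i),\qquad \langle M_i,M_j\rangle=a_*\rho_*^2+O\big(\min(1,\sqrt{\Psi_{ij}})+\epsilon+q\big).$$

Insert these in $V_p=\sum_{i\ne j}\pi_i\pi_j(|M_i|^2-\langle M_i,M_j\rangle)$. The second bound in (27) follows from $\pi_i\le z_i/N$, Cauchy–Schwarz and (13). □

**Lemma 13.** *For $p,\varepsilon>0$ there is $c>0$ such that*

$$\max_i\pi_i\ge\varepsilon\ \text{ and }\ N^{2(1-1/p)_+}\mathcal D\le c\quad\Longrightarrow\quad d\bar q\ge c\,\sigma_V^2N^{2/p-2}.$$

*Proof.* Let token 1 have the largest share, and put $E=N^{-1}\sum_{k\ne1}z_k(|\zeta_{1k}|+|\xi_{1k}|)$. Since $z_1\ge\varepsilon N$, Cauchy–Schwarz gives $E\le C\sqrt{\mathcal D}$. For every $k$,

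$$|w^k|\le C\,N^{(1-1/p)_+}\,|w^1|\,z_k/N.$$

For $p\ge1$, this follows from $|w^k|\le S_pz_k$ and $S_p\le(\varepsilon N)^{-1/p}|w^1|$. For $p<1$, it follows from $|w^k|/|w^1|\le\pi_k/\pi_1$.

Take the inner product of (9) with $e_1$, average over $h$, and use (7) and $e_1\perp X^1$. This gives

$$\begin{aligned}\frac{N\eta}{\sqrt s}&\ge c|w^1|-C\sum_{k\ne1}|w^k|\big(|\zeta_{1k}|+|\xi_{1k}|\big)-\frac CN\sum_k|w^k|\sum_{j\ne1}|\xi_{1j}|\\&\ge|w^1|\big(c-CN^{(1-1/p)_+}E\big).\end{aligned}$$

Under the hypothesis, $\eta\ge c\sqrt s\,|w^1|/N\ge c\sqrt s\,N^{1/p-1}S_p$. Conclude by (13). □

## D PROOF OF THEOREM 1

### D.1 The condensed regime

*Proof of Theorem 1(i).* Here $\sigma_V^2=o(N)$ and $p_*\in(0,2)$. Lemma 10 and (26) give $\mathbf ER\le C$. In particular, $d\,\mathbf E\bar q\le C$ and $\mathbf E\epsilon\to0$. By (14) and (27), for every $p>0$,

$$G=\frac{d-3}{2}\,\mathbf E\langle q\rangle_p+\frac p2\,\sigma_*^2\,(1-\mathbf EI_p)+o(1). \tag{28}$$

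The quantity $\sigma_V^2N^{2/p-2}$ tends to zero for $p>p_*$ and to infinity for $p<p_*$.

*Upper bound.* Let $p_*<p\le2$. Since $\langle q\rangle_p=(\eta/S_p)^p\operatorname{av}_iq_i^{1-p/2}$, Hölder's inequality and Lemma 11 give

$$d\,\mathbf E\langle q\rangle_p\le(d\,\mathbf E\bar q)^{1-p/2}\big(d\,\mathbf E[\eta^2/S_p^2]\big)^{p/2}\longrightarrow0.$$

By monotonicity in $p$, the limit is also zero for $p>2$. Thus

$$G=\frac p2\,\sigma_*^2\,(1-\mathbf EI_p)+o(1)\qquad\text{for every }p>p_*. \tag{29}$$

Letting $p\downarrow p_*$ gives $\limsup G/\sigma_*^2\le p_*/2$.

*Lower bound.* Let $p<p_*$. Then $N^{2(1-1/p)_+}=o(d)$. This is clear for $p\le1$, and for $p>1$ it follows from $N^{2-2/p}=o(\sigma_V^2)$ and $\sigma_V^2\le s_0d$. By (27), $N^{2(1-1/p)_+}\mathcal D\to0$ in $\mathbf P$-probability. Lemma 13 and Markov's inequality give, for every $\varepsilon>0$,

$$\mathbf P\big(\max_i\pi_i\ge\varepsilon\big)\le o(1)+\frac{Cd\,\mathbf E\bar q}{\sigma_V^2N^{2/p-2}}\longrightarrow0.$$

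Hence $\mathbf EI_p\to0$. The first term in (28) is nonnegative, so letting $p\uparrow p_*$ gives $\liminf G/\sigma_*^2\ge p_*/2$.

*Conclusion.* We have proved $G=p_*\sigma_*^2/2+o(1)$, which is the finite-depth formula. Substituting it in (29) gives $\mathbf EI_p\to1-p_*/p$ for $p>p_*$. The function $p\mapsto\log\sum_i|w^i|^p$ is convex, so $I_p$ is nondecreasing in $p$. This settles $p=p_*$.

Stationary data satisfy (3), by Lemma 10. For each model in the sequence, choose $T\ge\log^2N$ so large that the error in (15) is at most $1/N$. The finite-depth formula then gives the formula for $\lambda(J)$. □

### D.2 The delocalized regime

*Proof of Theorem 1(ii).* Here $N=o(d)$. Take $p=2$ and write $I=I_2=S_4^4/(NS_2^4)$. By (13), $V_4\le C$ and

$$\langle q\rangle_4=\frac{\langle q\rangle_2}{NI}\le\frac{\bar q}{NI}.$$

Comparing the two parts of (14), the first with exponent $4$, gives

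$$d\,\mathbf E\Big[\bar q\Big(1-\frac1{NI}\Big)\Big]\le C. \tag{30}$$

The integrand is nonnegative, and $I\bar q\le\bar q\,(1-1/(NI))+\bar q/N$. With (26) and Lemma 10, this yields $\mathbf E[IR]\le C(1+\sigma_V^2/N^2)$.

By Lemma 7 and (13), $\mathcal L\log I=4(G_4-G_2)\le C$ and $|\mathsf D\log I|\le C$. The last assertion of Lemma 12 therefore gives $\mathcal L(I\mathcal D)\le-cd\,I\mathcal D+CIR$. By (4),

$$\mathbf E[I\mathcal D]\le C(d^{-1}+N^{-2})=o(1/N).$$

Fix $\varepsilon>0$. Outside an event of vanishing probability, $I\ge\varepsilon$ thus implies both hypotheses of Lemma 13, and hence $d\bar q\ge c\,\sigma_V^2/N$. On $\{I\ge\varepsilon\}$ we also have $1-1/(NI)\ge1/2$ for large $N$. By (30),

$$\mathbf P(I\ge\varepsilon)\le o(1)+CN/\sigma_V^2\longrightarrow0.\qquad\square$$

*Proof of Corollary 2.* By (20), $\ell=\lambda_{\rm MLP}+\rho_*\lambda_{\rm ATT}+O(\sigma_V^2\epsilon)$. Lemma 10 with stationary data gives $\int\epsilon\,d\nu\le C(d^{-1/2}+N^{-1})$. Part (i) follows from Theorem 1(i) with $\alpha=0$ and $s\to0$.

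In part (ii), $\alpha=1/(2\gamma)$. For $\gamma>1$, apply Theorem 1(i) with $p_*=2\gamma/(2\gamma-1)$. For $\gamma<1$, we have $\sigma_V^2/N\to\infty$, and Theorem 1(ii) applies. □
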